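\documentclass[10pt]{article}
\usepackage[margin=2.3cm,a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rt}{\cR^{\mathrm{true}}}
\newcommand{\Rc}{\cR^{\mathrm{comp}}}
\newcommand{\Rx}{\cR^{\mathrm{exact}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defin}{Definition}

\title{A short proof of the inner stopping criterion\\ for the inexact low-rank Sylvester ADI iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each step of the low-rank alternating directions implicit (ADI) iteration for a Sylvester equation involves two shifted linear systems. K\"urschner gave a stopping criterion for these systems which keeps the true and the computed Sylvester residual within a prescribed distance $\varepsilon$. We prove his theorem, with the same criterion and constant, by telescoping a one-step identity. The Krylov-type decompositions and the auxiliary Sylvester equation of the original proof are not needed. We also prove his $\cO(\varepsilon)$ comparison with the exact iteration, with a constant that depends on the coefficients, the shifts and the number of steps. The explicit constant given for this comparison in his preprint is valid when the Cayley transformations of the iteration are contractions, but a $3\times3$ example shows that it fails in general. Under his assumptions on the fields of values, Pythagoras' theorem replaces the Crouzeix--Palencia theorem and yields a practical threshold about $5.8$ times as large.
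\end{abstract}

\section{Introduction}
The subject of this note is the iterative solution of the generalized Sylvester equation
\begin{equation}\label{sylv}
AXC+MXB=-fg^*,
\end{equation}
where $A,M\in\C^{n\times n}$, $B,C\in\C^{m\times m}$, $f\in\C^{n\times r}$, $g\in\C^{m\times r}$, and $M$ and $C$ are nonsingular. When the coefficients are sparse and $r$ is small, a standard method is the low-rank form \cite{BLT09,BK14} of the ADI iteration \cite{PR55}. Most of its work goes into shifted linear systems. If these are themselves solved iteratively, one needs to know how large their residuals may be.

K\"urschner and Freitag \cite{KF20} answered this question for Lyapunov equations, and K\"urschner \cite{Kue23} answered it for \eqref{sylv}.\footnote{Statement numbers in \cite{Kue23}, and all our comments on it, refer to the arXiv preprint of December 2023. We have not compared it with the journal version.} The main theorem of the latter paper, \cite[Theorem~3]{Kue23}, gives a condition on the inner residuals under which the gap between the true and the computed Sylvester residual is at most $\varepsilon$. Its proof treats all $k$ steps at once. It first constructs two Krylov-type decompositions with block triangular coefficient matrices of order $kr$ \cite[Theorem~1]{Kue23}. These are substituted into the residual, and the unwanted terms are removed by an auxiliary Sylvester equation of order $kr$ \cite[Theorem~2]{Kue23}. A norm estimate then finishes the proof. The analysis in \cite{KF20} also starts from a decomposition of this type, and we know of no other proof.

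We replace everything before the norm estimate by a three-line calculation for a single step. It rests on the splitting identity behind the ADI method, which Schulze and Saak \cite[Sections~3 and~4]{SS24} used to derive the residual factors of the exact iteration. Following a residual gap step by step is also an established idea. See \cite{ES04} for inexact Krylov methods, and Bertram and Fa\ss bender \cite[Theorem~2]{BF19} for Runge--Kutta schemes for Lyapunov equations with exact solves. Our observation is that inexact solves shift the factors of \emph{both} terms of the splitting by the same inner residuals, so that the growth of the gap can be read off directly.

Section~\ref{sec:adi} recalls the iteration and proves the one-step identity. Section~\ref{sec:inner} deduces the main theorem, the comparison with the exact iteration \cite[Theorem~4]{Kue23}, and a practical criterion under assumptions on the fields of values. Section~\ref{sec:ex} shows that the main theorem is sharp and that \cite[Corollary~5]{Kue23} needs a correction. Section~\ref{sec:concl} contains closing remarks. No proof below depends on a cited result.

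\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $T^*$ for the conjugate transpose of $T$, and $e_j$ for the $j$th unit vector. A square matrix $T$ has spectrum $\Lambda(T)$ and field of values $\cW(T)=\{x^*Tx:\|x\|=1\}$, where $x$ is complex. Empty matrix products equal the identity $I$. The number of ADI steps, called $k_{\max}$ in \cite{Kue23}, is $K$.

\section{The low-rank ADI iteration with inexact solves}\label{sec:adi}
\subsection{The iteration and its residuals}
Let $\alpha_k,\beta_k\in\C$, $1\le k\le K$, be shifts for which $A+\beta_kM$ and $B+\alpha_kC$ are nonsingular, and put $\gamma_k:=-(\alpha_k+\beta_k)$. The iteration \cite[Algorithm~1]{Kue23} starts from $X_0=0$, $w_0=f$, $t_0=g$. Step $k$ takes approximate solutions $z_k$, $y_k$ of two linear systems, with \emph{inner residuals} $r_k^A$, $r_k^B$ defined by
\begin{equation}\label{solves}
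(A+\beta_kM)z_k=w_{k-1}-r_k^A,\qquad (B+\alpha_kC)^*y_k=t_{k-1}-r_k^B,
\end{equation}
and sets
\begin{equation}\label{updates}
w_k=w_{k-1}+\gamma_kMz_k,\qquad t_k=t_{k-1}+\overline{\gamma_k}\,C^*y_k,\qquad X_k=X_{k-1}+\gamma_kz_ky_k^*.
\end{equation}
In an implementation $X_k$ is stored in factored form. The \emph{exact} iteration is the one in which all inner residuals vanish.

The Cayley transformations of step $k$ are
\begin{align*}
P_k&:=(AM^{-1}-\alpha_kI)(AM^{-1}+\beta_kI)^{-1}=I+\gamma_kM(A+\beta_kM)^{-1},\\
Q_k&:=(C^{-1}B-\beta_kI)(C^{-1}B+\alpha_kI)^{-1}=I+\gamma_k(B+\alpha_kC)^{-1}C.
\end{align*}
Solving \eqref{solves} for $z_k$, $y_k$ and inserting the result into \eqref{updates} gives
\begin{equation}\label{increments}
w_k-w_{k-1}=(P_k-I)(w_{k-1}-r_k^A),\qquad t_k-t_{k-1}=(Q_k-I)^*(t_{k-1}-r_k^B).
\end{equation}

\begin{defin}[Residual gap]
The true residual, the computed residual and the residual gap at step $k$ are
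\[
\Rt_k:=AX_kC+MX_kB+fg^*,\qquad \Rc_k:=w_kt_k^*,\qquad \Delta\cR_k:=\Rc_k-\Rt_k.
\]
The true residual of the exact iteration with the same shifts is denoted by $\Rx_k$.
\end{defin}

\subsection{Growth of the residual gap in one step}
\begin{lemma}\label{lem:step}
For $1\le k\le K$,
\begin{equation}\label{step}
\Delta\cR_k-\Delta\cR_{k-1}=r_k^A(t_k-t_{k-1})^*+(w_k-w_{k-1})(r_k^B)^*.
\end{equation}
\end{lemma}
\begin{proof}
Adding $\gamma_kMz_k$ and $\overline{\gamma_k}\,C^*y_k$ to the two equations in \eqref{solves} gives $(A-\alpha_kM)z_k=w_k-r_k^A$ and $(B-\beta_kC)^*y_k=t_k-r_k^B$. Therefore
\begin{align*}
\Rt_k-\Rt_{k-1}&=-(\alpha_k+\beta_k)(Az_ky_k^*C+Mz_ky_k^*B)\\
&=(A-\alpha_kM)z_ky_k^*(B-\beta_kC)-(A+\beta_kM)z_ky_k^*(B+\alpha_kC)\\
&=(w_k-r_k^A)(t_k-r_k^B)^*-(w_{k-1}-r_k^A)(t_{k-1}-r_k^B)^*,
\end{align*}
where the second equality is checked by multiplying out. Subtracting this from $w_kt_k^*-w_{k-1}t_{k-1}^*$ gives \eqref{step}.
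\end{proof}

\section{Thresholds for the inner residuals}\label{sec:inner}
The criterion is expressed through
\[
\check c_k:=1+\max(\|P_k\|,\|Q_k\|),\qquad
\psi_k:=\|r_k^A\|\|t_{k-1}\|+\|r_k^B\|\|w_{k-1}\|+2\|r_k^A\|\|r_k^B\|.
\]

\begin{theorem}[{Inner stopping criterion, \cite[Theorem~3]{Kue23}}]\label{thm:main}
Let $\varepsilon>0$ and suppose that
\begin{equation}\label{crit}
\check c_k\psi_k\le\frac{\varepsilon}{K}\qquad\text{for }1\le k\le K.
\end{equation}
Then $\|\Delta\cR_K\|\le\varepsilon$.
\end{theorem}
\begin{proof}
Both $P_k-I$ and $Q_k-I$ have norm at most $\check c_k$. Hence \eqref{step} and \eqref{increments} give
\[
\|\Delta\cR_k-\Delta\cR_{k-1}\|\le\check c_k\|r_k^A\|\bigl(\|t_{k-1}\|+\|r_k^B\|\bigr)+\check c_k\|r_k^B\|\bigl(\|w_{k-1}\|+\|r_k^A\|\bigr)=\check c_k\psi_k\le\frac{\varepsilon}{K}.
\]
Sum over $k$ and use $\Delta\cR_0=0$.
\end{proof}

\paragraph{Discussion}
This completes the proof of the main theorem. The last estimate is K\"urschner's, and Lemma~\ref{lem:step} takes the place of his Theorems~1 and~2. Indeed, summing \eqref{step} and using \eqref{updates} recovers the formula of \cite[Theorem~2]{Kue23},
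\[
\Delta\cR_k=\sum_{j=1}^k\gamma_j\bigl(r_j^Ay_j^*C+Mz_j(r_j^B)^*\bigr).
\]
For zero inner residuals this is the known factorization $\Rx_k=w_kt_k^*$ of \cite{BK14}, which is thus a consequence of the argument. The estimate $\|\Delta\cR_k\|\le\|\Delta\cR_{k-1}\|+\check c_k\psi_k$ behind the back-looking strategy of \cite{Kue23} is also contained in the proof.

\subsection{Comparison with the exact iteration}\label{sec:dist}
To compare the two iterations we have to account for the effect of later steps on an error made in step $k$. Put
\[
\kappa_k:=\|P_K\cdots P_{k+1}\|\,\|Q_{k+1}\cdots Q_K\|,\qquad d_k:=\max(1,\|P_k\|,\|Q_k\|).
\]
These numbers depend only on $A,B,M,C$, the shifts and $K$, and $d_k\le\check c_k\le2d_k$. The proof below uses the same local error terms as \cite[Theorem~4]{Kue23}, but sums them before taking norms.

\begin{theorem}\label{thm:dist}
If \eqref{crit} holds, then
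\[
\|\Rc_K-\Rx_K\|\le\frac{\varepsilon}{K}\sum_{k=1}^K\kappa_kd_k.
\]
In particular, $\|\Rc_K\|\le\|\Rx_K\|+\cO(\varepsilon)$ for fixed coefficients, shifts and $K$.
\end{theorem}
\begin{proof}
By \eqref{increments}, $w_k=P_kw_{k-1}+a_k$ and $t_k=Q_k^*t_{k-1}+b_k$, where $a_k:=(I-P_k)r_k^A$ and $b_k:=(I-Q_k)^*r_k^B$. Thus
\[
\Rc_k=P_k\Rc_{k-1}Q_k+E_k,\qquad E_k:=a_kt_{k-1}^*Q_k+P_kw_{k-1}b_k^*+a_kb_k^*.
\]
From $\|a_k\|\le\check c_k\|r_k^A\|$, $\|b_k\|\le\check c_k\|r_k^B\|$ and $\check c_k\le2d_k$ we get $\|E_k\|\le d_k\check c_k\psi_k\le d_k\varepsilon/K$. The exact iteration has no gap, by Lemma~\ref{lem:step}. So $\Rx_k$ satisfies the same recursion with $E_k=0$ and the same initial value $fg^*$. Consequently
\[
\Rc_K-\Rx_K=\sum_{k=1}^KP_K\cdots P_{k+1}\,E_k\,Q_{k+1}\cdots Q_K,
\]
and taking norms proves the claim.
\end{proof}

The triangle inequality now bounds the true residual.

\begin{corollary}\label{cor:true}
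If \eqref{crit} holds, then
\begin{equation}\label{true}
\|\Rt_K-\Rx_K\|\le\Bigl(1+\frac1K\sum_{k=1}^K\kappa_kd_k\Bigr)\varepsilon.
\end{equation}
If moreover $\kappa_k\le1$ for all $k$, which is the case when $\|P_k\|\|Q_k\|\le1$ for all $k$, then
\begin{equation}\label{old}
\|\Rt_K\|\le\|\Rx_K\|+\Bigl(1+\frac1K\sum_{k=1}^K\check c_k\Bigr)\varepsilon.
\end{equation}
\end{corollary}
\begin{proof}
Add the bounds of Theorems~\ref{thm:main} and~\ref{thm:dist}. For \eqref{old}, use $d_k\le\check c_k$.
\end{proof}

Inequality \eqref{old} is stated in \cite[Corollary~5]{Kue23} with no condition on the $\kappa_k$. The last step of the proof of \cite[Theorem~4]{Kue23} iterates a one-step estimate and omits these factors. The $\cO(\varepsilon)$ statement of that theorem is unaffected, as Theorem~\ref{thm:dist} shows. The unrestricted form of \eqref{old}, however, is false; see Example~2 below.

\subsection{A practical criterion}\label{sec:prac}
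The norms of $P_k$ and $Q_k$ are rarely available. To bound them, \cite[Section~3.2.1]{Kue23} assumes the strict form of the inequalities
\begin{equation}\label{fov}
|\zeta-\alpha_k|\le|\zeta+\beta_k|\quad\text{for }\zeta\in\cW(AM^{-1}),\qquad
|\zeta-\beta_k|\le|\zeta+\alpha_k|\quad\text{for }\zeta\in\cW(C^{-1}B),
\end{equation}
and obtains $\check c_k\le2+\sqrt2$ from the theorem of Crouzeix and Palencia \cite{CP17}. In fact \eqref{fov} makes $P_k$ and $Q_k$ contractions. This is a two-parameter form of the classical fact often called Kellogg's lemma \cite{Kel63}; see \cite{RT24} for a related characterization. We include the argument.

\begin{corollary}\label{cor:prac}
Let $\varepsilon>0$. Suppose that \eqref{fov} holds and that $\psi_k\le\varepsilon/(4K)$, both for $1\le k\le K$. Then
\[
\|\Delta\cR_K\|\le\frac\varepsilon2,\qquad\|\Rc_K-\Rx_K\|\le\frac\varepsilon2,\qquad\|\Rt_K-\Rx_K\|\le\varepsilon.
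\]
\end{corollary}
\begin{proof}
Let $T=AM^{-1}$, $\|x\|=1$ and $\zeta=x^*Tx$. Since $Tx-\zeta x$ is orthogonal to $x$,
\[
\|(T-\alpha_kI)x\|^2=\|Tx-\zeta x\|^2+|\zeta-\alpha_k|^2\le\|Tx-\zeta x\|^2+|\zeta+\beta_k|^2=\|(T+\beta_kI)x\|^2.
\]
Hence $\|P_k\|\le1$. The same argument with $T=C^{-1}B$ and the shifts exchanged gives $\|Q_k\|\le1$. So $\check c_k\le2$, $d_k=1$ and $\kappa_k\le1$. Now apply Theorems~\ref{thm:main} and~\ref{thm:dist} with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

For the same accuracy, the practical criterion of \cite{Kue23}, with its safeguard factor set to one, requires $\psi_k\le\varepsilon/\bigl(2(2+\sqrt2)^2K\bigr)$. The threshold in Corollary~\ref{cor:prac} is larger by the factor $3+2\sqrt2\approx5.8$.

\section{Examples}\label{sec:ex}
Both examples have real data, $M=I$, $C=I$ and $r=1$, and can be checked by hand. Since the matrices in \eqref{solves} are nonsingular, we may prescribe the inner residuals.

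\paragraph{Example 1: equality in Theorem~\ref{thm:main}}
Take $n=m=1$, $A=B=-1$, $f=g=1$ and $\alpha_k=\beta_k=-3$. Then $P_k=Q_k=-\frac12$ and $\check c_k=\frac32$. Choose $r_k^A=r_k^B=-s_kw_{k-1}$ with $s_k>0$. By \eqref{increments} and induction, $t_k=w_k=-\frac12(1+3s_k)w_{k-1}\ne0$, and \eqref{step} becomes
\[
\Delta\cR_k-\Delta\cR_{k-1}=3s_k(1+s_k)w_{k-1}^2=\check c_k\psi_k.
\]
Given $K$ and $\varepsilon$, choose $s_1,\dots,s_K$ in turn so that this quantity equals $\varepsilon/K$. Then \eqref{crit} holds and $\Delta\cR_K=\varepsilon$.

\paragraph{Example 2: the factors $\kappa_k$ are needed}
Let $N$ be the $3\times3$ matrix with $Ne_1=0$, $Ne_2=e_1$, $Ne_3=e_2$. For $c\ge1$ take $K=2$ and
\[
A=2I-3(I-cN)^{-1},\quad B=I-3(I-cN^*)^{-1},\quad f=e_2,\quad g=e_3,\quad\alpha_k=-1,\quad\beta_k=-2.
\]
Then $\Lambda(A)=\{-1\}$, $\Lambda(B)=\{-2\}$, $P_k=Q_k^*=cN$ and $\check c_k=c+1$. Both spectra lie in the open left half-plane and both Cayley transformations have spectral radius zero. The stability and convergence assumptions of \cite[Section~2]{Kue23} therefore hold. Since $N^2f=0$, we have $\Rx_2=0$.

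Let $r_1^A=\delta e_3$ with $\delta=\varepsilon/(2c+2)$, and let the other three inner residuals be zero. Then $\check c_1\psi_1=\varepsilon/2$ and $\psi_2=0$, so \eqref{crit} is satisfied. From \eqref{increments} and \eqref{step},
\begin{gather*}
w_1=ce_1+\delta(e_3-ce_2),\qquad w_2=\delta(ce_2-c^2e_1),\qquad t_1=ce_2,\qquad t_2=c^2e_1,\\
\Delta\cR_2=\delta e_3(ce_2-e_3)^*.
\end{gather*}
The $(1,1)$ entry of $\Rt_2=w_2t_2^*-\Delta\cR_2$ is $-\delta c^4$, and so
\[
\|\Rt_2\|\ge\frac{c^4}{2c+2}\,\varepsilon.
\]
The right-hand side of \eqref{old} is $(c+2)\varepsilon$. For $c=3$ it equals $5\varepsilon$, whereas $\|\Rt_2\|\ge\frac{81}{8}\varepsilon$. Thus \eqref{old} fails for every $\varepsilon>0$. The corrected bound \eqref{true} equals $\bigl(1+\frac12(c^3+c)\bigr)\varepsilon$ here, and its ratio to the lower bound tends to $1$ as $c\to\infty$.

\section{Conclusions and outlook}\label{sec:concl}
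K\"urschner's stopping criterion follows from the ADI splitting identity, applied to a single increment $z_ky_k^*$, and a telescoping sum. The comparison with the exact iteration needs one further recursion, whose constant in general involves products of the later Cayley transformations. Under \eqref{fov} these products are contractions, and $\psi_k\le\varepsilon/(4K)$ keeps the final true residual within $\varepsilon$ of the exact one. As in \cite{Kue23}, rounding errors outside the linear solves are ignored. We have run no numerical experiments, and it remains to be measured how many inner iterations the larger threshold saves.

\begin{thebibliography}{99}
\bibitem{BK14} P.~Benner and P.~K\"urschner, \emph{Computing real low-rank solutions of Sylvester equations by the factored ADI method}, Comput. Math. Appl. 67 (2014), 1656--1672.

\bibitem{BLT09} P.~Benner, R.-C.~Li, and N.~Truhar, \emph{On the ADI method for Sylvester equations}, J. Comput. Appl. Math. 233 (2009), 1035--1045.

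\bibitem{BF19} C.~Bertram and H.~Fa\ss bender, \emph{Lyapunov and Sylvester equations: A quadrature framework}, arXiv:1903.05383, 2019.

\bibitem{CP17} M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. 38 (2017), 649--655.

\bibitem{ES04} J.~van den Eshof and G.~L.~G.~Sleijpen, \emph{Inexact Krylov subspace methods for linear systems}, SIAM J. Matrix Anal. Appl. 26 (2004), 125--153.

\bibitem{Kel63} R.~B.~Kellogg, \emph{Another alternating-direction-implicit method}, J. Soc. Indust. Appl. Math. 11 (1963), 976--979.

\bibitem{Kue23} P.~K\"urschner, \emph{Inexact linear solves in the low-rank ADI iteration for large Sylvester equations}, arXiv:2312.02891, 2023. Journal version: Electron. Trans. Numer. Anal. 62 (2024), 119--137.

\bibitem{KF20} P.~K\"urschner and M.~A.~Freitag, \emph{Inexact methods for the low rank solution to large scale Lyapunov equations}, BIT 60 (2020), 1221--1259; arXiv:1809.06903.

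\bibitem{PR55} D.~W.~Peaceman and H.~H.~Rachford, Jr., \emph{The numerical solution of parabolic and elliptic differential equations}, J. Soc. Indust. Appl. Math. 3 (1955), 28--41.

\bibitem{RT24} T.~Ransford and D.~Tsedenbayar, \emph{Contractivity of M\"obius functions of operators}, arXiv:2409.14125, 2024.

\bibitem{SS24} J.~Schulze and J.~Saak, \emph{A unifying framework for ADI-like methods for linear matrix equations and beneficial consequences}, arXiv:2406.13477, 2024.
\end{thebibliography}

\end{document}
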